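# The Price of Privacy against Realistic Adversaries Who Share the Publisher's Prior

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Machanavajjhala, Gehrke and Götz proposed protecting published data against *realistic* adversaries, who learn about the population from a finite amount of external data. They analyzed generalized tables under Dirichlet priors. We study the same idea for arbitrary priors and arbitrary mechanisms.

Suppose that a table consists of $n$ independent records from a population, and that the population is drawn from a prior known to both the publisher and the adversary. The adversary may know the target's whole record, but knows no other record in the table. We show that resynthesizing the table from the posterior, for a secret random number of generations, makes members and non-members $(\epsilon,\delta)$-indistinguishable. Averaged over the prior, the error of every estimator under a metric loss grows by a factor of at most $1+2L$, where $L\le\lceil\epsilon^{-1}\ln(1+(e^\epsilon-1)/2\delta)\rceil$, whatever the dimension. In the worst case over priors and metric losses, no mechanism has a smaller factor.

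With slightly larger privacy parameters, the same mechanism withstands adversaries who have privately observed $\sigma$ external records at bounded resolution, provided that $\sigma$ is at most a small multiple of $n/\ln^2(1/\delta)$. This is close to the limit. For large $n$, $\epsilon\le1$ and $\delta\le n^{-6}$, no finite factor works for all priors once $\sigma$ exceeds a large multiple of $n$.

## 1. INTRODUCTION

Differential privacy [7] protects a person against every adversary, and its cost grows with the dimension of the data. Releasing $d$ attribute frequencies with constant accuracy requires about $\sqrt d$ records [5], and a distribution function on an infinite domain cannot be released at all [4].

Machanavajjhala, Gehrke and Götz [15] asked whether one can do much better against adversaries whose knowledge comes from finitely many external records. They called the number of these records the adversary's *stubbornness*. Their main privacy checks assume a Dirichlet prior in which the sensitive attribute is unrelated to the other attributes. They left correlated priors and other publishing algorithms open.

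Later work made the outlook seem poor. Adversaries who learn correlations can attack grouped tables [12]. In high dimension, an adversary with a single reference record can recognize members from any accurate release of attribute frequencies [8]. Nevertheless, there is a large middle ground. The following example shows where it comes from.

EXAMPLE 1. *A biobank holds a million attributes for each participant. It fits a Bayesian model and publishes a synthetic table. An adversary who holds Dana's record measures how closely it resembles the release. Participants resemble the release slightly more than other people do, and over a million attributes this difference can be decisive.*

*Now suppose that the biobank fits the same model to the synthetic table and synthesizes again. A participant stands to the second synthetic table exactly as a non-participant stands to the first. If the number of generations is secret, the adversary cannot tell whether Dana is a participant or whether the biobank stopped one generation earlier.*

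**Contributions of This Paper.** We turn this observation into a mechanism and prove matching limits. Throughout, the publisher knows the prior, and both privacy and accuracy are averaged over it. There is one release, and the adversary knows no record in the table other than the target's.

- *Public knowledge has a dimension-free price.* For every prior, one synthetic table is private and inflates every metric risk by at most $1+2L$ (Theorems 1 and 2). The prior may contain any correlations and any amount of public data. For $\epsilon=1$ and $\delta=10^{-6}$, the factor is at most 29.
- *The price is exact.* In the worst case over priors and metric losses, $1+2L$ is optimal for every $n$, $\epsilon$ and $\delta$ (Theorem 4). As $\delta\to0$, it is also asymptotically optimal for the squared error of a high-dimensional Gaussian mean (Theorem 5).
- *Private knowledge has a threshold.* Suppose that the adversary has privately observed $\sigma$ external records at constant resolution. For constant $\epsilon\le1$ and $\delta=n^{-6}$, the price stays logarithmic up to $\sigma$ of order $n/\ln^2n$ (Theorem 3). In the worst case over priors, it is infinite from $\sigma$ of order $n$ onward (Theorem 6).

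Section 2 defines the model. Section 3 presents the mechanism and Section 4 the lower bounds. Section 5 compares our guarantees with earlier definitions. Sections 6 and 7 discuss related work and conclude. The proofs are in the appendix.

## 2. $(\epsilon,\delta)$-PRIVACY

A *population* is a probability distribution $P$ on a domain of records. It is drawn from a prior $\pi$. Given $P$, the table $T=(X_1,\dots,X_n)$ consists of independent draws from $P$. A randomized mechanism $R$, which may depend on $\pi$, publishes $R(T)$. All spaces are standard Borel and all maps are measurable. We take $\epsilon>0$ and $0<\delta<1$, and write $\lambda=e^\epsilon$.

### 2.1 Adversaries and Their Knowledge

Every adversary knows $\pi$ and $R$. Public information, such as an earlier census, is absorbed into $\pi$ by conditioning.

An adversary may also hold private evidence $W=(w_1,\dots,w_\sigma)$. For $j=1,\dots,\sigma$, she chooses a channel $Q_j$ with finitely many outputs, possibly depending on $w_1,\dots,w_{j-1}$. She then observes $w_j\sim Q_j(\cdot\mid z_j)$ for a fresh record $z_j\sim P$. The channels do not depend on the release or on the target's record, and the publisher need not know them.

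Write $Q(w\mid P)=\mathbb E_{z\sim P}\,Q(w\mid z)$. A channel has *resolution* $k$ if
$$Q(w\mid x)\le k\,Q(w\mid P)$$
for every $w$, for $\pi$-almost every $P$, and for $P$-almost every $x$. One example is an exact reading of an attribute whose values always have population frequency at least $1/k$. Another is any $(\ln k)$-locally private report about the record.

### 2.2 Our Privacy Definition

Let the *insider* $X_I$ be a uniformly random record of $T$. Let the *outsider* $X_0$ be a fresh draw from $P$. Two distributions are *$(\epsilon,\delta)$-close* if, on every event, each is at most $\lambda$ times the other plus $\delta$.

DEFINITION 1 (PRIVACY). *$R$ is $(\epsilon,\delta)$-private against an adversary if the distributions*
$$\mathrm{In}=\mathrm{law}(X_I,W,R(T)),\qquad \mathrm{Out}=\mathrm{law}(X_0,W,R(T))$$
*are $(\epsilon,\delta)$-close.*

The view $(W,R(T))$ has the same law in both cases. Let $p^{in}(\phi)$ and $p^{out}(\phi)$ be the posterior probabilities of a predicate $\phi$ of the target's record, given this view. Definition 1 says that
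$$\mathbb E\sup_\phi\,\big(p^{in}(\phi)-\lambda p^{out}(\phi)\big)\le\delta,$$
and likewise with the two beliefs exchanged. This is the comparison of [15], with every predicate sensitive and an additive slack $\delta$. Their parameter $\epsilon$ is our $\lambda$. Because the definition concerns joint laws, it also limits an adversary who holds the target's record and tests for membership.

We replace the target in the out-world, whereas [15] deletes her. Running our mechanism on $n-1$ randomly chosen records gives the deletion form as well.

### 2.3 Adversary Classes

1. *Class I:* the adversary has no private evidence, so the publisher knows her prior.
2. *Class II$(\sigma,k)$:* the adversary has observed at most $\sigma$ external records through channels of resolution $k$. We call $\sigma$ her *stubbornness*.

The names follow [15]. There, the external counts of a class II adversary are arbitrary. Here they come from the population, and $\delta$ includes their randomness.

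## 3. PRIVACY OF REPEATED SYNTHESIS

Let
$$\Phi(u)=\min\Big\{1,\ \lambda u+\delta,\ 1-\frac{1-u-\delta}{\lambda}\Big\},\qquad G_{-1}=0,\qquad G_j=\Phi(G_{j-1}).$$
Let $J$ be a nonnegative integer random variable with $\Pr[J\le j]=G_j$, and put $L=L(\epsilon,\delta)=\mathbb EJ$. Lemma 1 in the appendix shows that
$$L\le\Big\lceil\frac1\epsilon\ln\Big(1+\frac{\lambda-1}{2\delta}\Big)\Big\rceil .\tag{1}$$

**The mechanism $R^\star$.** Set $T_0=T$ and draw $J$ secretly. For $j=1,\dots,J$, draw a population $P_j$ from the posterior $\pi(\cdot\mid T_{j-1})$, and draw a table $T_j$ of $n$ independent records from $P_j$. Publish $T_J$.

THEOREM 1 (PRIVACY AGAINST CLASS I). *For every prior and every $n$, $R^\star$ is $(\epsilon,\delta)$-private against class I. More strongly, if $T'$ is a second independent table from the same population, then the laws of $(T,R^\star(T))$ and $(T',R^\star(T))$ are $(\epsilon,\delta)$-close.*

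The second statement protects predicates of the whole table, with no loss for group size. Its proof does not use independence of the records. In particular, if everyone's non-sensitive attributes are public, one can condition on them and resynthesize only the sensitive columns. The real columns are then indistinguishable from fresh columns drawn for the same people, under any correlations.

THEOREM 2 (UTILITY). *Fix any prior, and let $Y=R^\star(T)$. Let $\theta(P)$ be any parameter and $\hat\theta$ any estimator of it.*

*(a) $Y$ has the same marginal law as $T$.*

*(b) If $\theta$ and $\hat\theta$ take values in a space with a pseudometric $\mathrm d$, then*
$$\mathbb E\,\mathrm d(\theta(P),\hat\theta(Y))\le(1+2L)\,\mathbb E\,\mathrm d(\theta(P),\hat\theta(T)).$$

*(c) If they are square-integrable with values in a Hilbert space, then*
$$\mathbb E\|\hat\theta(Y)-\theta(P)\|^2\le(1+2L)\,\mathbb E\|\hat\theta(T)-\theta(P)\|^2.$$

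*(d) For a finite family $\mathcal Q$ of queries with values in $[0,1]$, let $q(Y)$ and $q(P)$ denote table and population averages. Then*
$$\mathbb E\max_{q\in\mathcal Q}|q(Y)-q(P)|\le\sqrt{2(L+1)\ln(2|\mathcal Q|)/n}.$$

The mechanism is not told the analyst's task, so one release satisfies all of these bounds. By (d), $O(L\ln d)$ records suffice for $d$ attribute frequencies at constant accuracy. By (b) and the usual uniform convergence bound, every query class of VC dimension $v$ has expected maximum error $O(L\sqrt{v/n})$. This includes distribution functions on the real line.

THEOREM 3 (PRIVACY AGAINST CLASS II). *Let $\epsilon\le1$ and $0<\gamma\le1/2$. If*
$$n\ge144\,\sigma k\,\gamma^{-2}\ln^2(4/\delta),$$
*then, for every prior, $R^\star$ is $(\epsilon+2\gamma,9\delta)$-private against every adversary in class II$(\sigma,k)$.*

The reason is that a sufficiently large table can simulate the adversary's evidence. The evidence then cannot distinguish the real population from the first synthetic one.

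### 3.1 Choosing Parameters

The mechanism needs $L$ posterior samples on average, which is inexpensive for conjugate priors. It outputs the raw table with probability $\delta$. Using $J+1$ generations skips that step, preserves both privacy theorems, and adds 2 to the factor.

The prior is a real assumption. We prove nothing about a fixed population that is atypical under $\pi$.

## 4. LIMITS ON UTILITY

A *problem* consists of a prior, a parameter $\theta$ in a metric space, and an estimator $\hat\theta$. The *inflation* of a mechanism that outputs an estimate is
$$\frac{\mathbb E\,\mathrm d(\theta(P),R(T))}{\mathbb E\,\mathrm d(\theta(P),\hat\theta(T))}.$$
The following bounds apply even to mechanisms designed for the particular problem.

THEOREM 4 (EXACT PRICE FOR CLASS I). *For every $n,\epsilon,\delta$ and every $F<1+2L(\epsilon,\delta)$, there is a problem on a finite domain for which every mechanism that is $(\epsilon,\delta)$-private against class I has inflation greater than $F$.*

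The prior in Theorem 4 is specially constructed. The same price appears asymptotically in an ordinary model.

THEOREM 5 (GAUSSIAN MEANS). *For all $\epsilon'>\epsilon>0$ there is a constant $C$ such that the following holds for every $n$ and $\delta$ and all sufficiently large $d$. Let $P=N(\mu,I_d)$ with $\mu\sim N(0,dI_d)$. Every estimate $Y$ that is $(\epsilon,\delta)$-private against class I satisfies*
$$\mathbb E\|Y-\mu\|^2\ge\Big(\frac2{\epsilon'}\ln\frac1\delta-C\Big)\frac dn.$$

The sample mean has squared error $d/n$. So Theorem 2(c) and (1) have the right leading constant as $\delta\to0$, and a dimension-free guarantee requires $\delta>0$.

THEOREM 6 (NO FINITE PRICE FOR LARGE STUBBORNNESS). *There is an $n_0$ such that the following holds for $n\ge n_0$, $\epsilon\le1$, $\delta\le n^{-6}$ and $\sigma\ge15000\,n$. For every finite $F$, there is a problem on a finite domain for which every mechanism that is $(\epsilon,\delta)$-private against class II$(\sigma,3)$ has inflation greater than $F$.*

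The adversary in Theorem 6 reads only one binary attribute of each external record. The prior is again specially constructed. At $\delta=n^{-6}$, constant $\epsilon\le1$ and $k=3$, Theorems 3 and 6 locate the threshold for $\sigma$ within a factor $O(\ln^2n)$.

## 5. EMBEDDING PRIOR WORK

### 5.1 Dirichlet Adversaries

The anonymity condition of [15] asks for at least $\sigma/(\lambda-1)$ records in each published group. Theorems 3 and 6 show that a comparison between table size and stubbornness governs arbitrary priors too. Our mechanism publishes synthetic records, however, so we obtain no new check for generalized tables.

### 5.2 Differential Privacy

An $(\epsilon,\delta)$-differentially private mechanism satisfies Definition 1 against every adversary, since the two worlds can be coupled to differ in one input record. Our guarantee is weaker, and Theorem 2 measures what is gained by weakening it. The gain is not merely due to averaging accuracy over a prior, because the tracing bound of [8] also holds under a known prior.

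### 5.3 Tracing

The attack of [8] uses one complete reference record. Theorems 1 and 2 show that such an attack cannot dispense with private information about the population, under any prior.

Conversely, [8] shows why Theorem 3 needs a bound on resolution. In sufficiently high dimension, one complete private record defeats every accurate release of attribute frequencies, including ours.

## 6. RELATED WORK

Our model and question come from [15]. Pufferfish [13], coupled-worlds privacy [2] and PAC privacy [23] also use distributional assumptions. Recent Bayesian or partial-knowledge approaches include [3, 14, 19]. Elder [9] studied a shared prior in adaptive data analysis.

The closest quantitative work is by Haghifam, Smith and Ullman [11]. They bound the number of reference records needed to attack noisy Gaussian means. Our upper bounds concern all priors and all estimators, but allow only coarse private observations. We know of no earlier dimension-free guarantee at this level of generality with logarithmic dependence on $1/\delta$. Publishing a random $\delta$ fraction of the table is dimension-free, but multiplies sampling variance by $1/\delta$.

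Posterior synthesis is due to Rubin [21]. The differential privacy of a single generation is studied in [16, 17]. Our chain is the data augmentation sampler [22], also studied as iterated learning [10]. The new ingredient is the secret stopping time, which hides a one-step shift between members and non-members.

The recurrence $\Phi$ is that of optimal private partition selection [6]. Theorem 2(c) uses Ball's Markov type argument [1], and Theorem 2(d) uses a forward and backward martingale decomposition, as in [18]. The construction in Appendix B is related in spirit to Otto's finite groups without short coset cycles [20].

## 7. CONCLUSIONS

When the publisher and the adversary share a prior, the worst-case price of privacy for one release is exactly $1+2L$, regardless of the dimension or the correlations. Coarse private evidence changes little until its volume approaches that of the table. Beyond that point, no bound holds for all priors.

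Three questions remain open: the logarithmic gap in the threshold, the cost of repeated releases, and the behavior of natural models above the threshold.

## APPENDIX

## A. DERIVING THE GUARANTEES

Put $P_0=P$, and regard the chain $P_0,T_0,P_1,T_1,\dots$ as continuing forever, independently of $J$. By Bayes' rule, every adjacent pair has the law of a population and its table, and the chain is reversible. Let $p_j=\Pr[J=j]$, with $p_{-1}=0$.

LEMMA 1. *The variable $J$ is bounded, $L$ is continuous in $\delta$, and*
$$\sum_{j\ge0}(p_j-\lambda p_{j-1})_+\le\delta,\qquad \sum_{j\ge0}(p_{j-1}-\lambda p_j)_+\le\delta.\tag{2}$$
*Every nonnegative integer variable whose distribution function satisfies $G'_j\le\Phi(G'_{j-1})$ for all $j\ge0$ has mean at least $L$. Moreover, (1) holds.*

*Proof.* Since $\Phi(u)\ge\min\{1,u+\delta/\lambda\}$, the recurrence reaches 1 in at most $\lceil\lambda/\delta\rceil$ steps. Thus $L=\sum_{j\ge0}(1-G_j)$ is locally a finite sum of continuous functions of $\delta$.

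The function $\Phi$ is concave and nondecreasing, with slope at most $\lambda$. When $p_j>0$, the ratio $p_{j+1}/p_j$ is the slope of its chord over $[G_{j-1},G_j]$. These ratios are therefore nonincreasing and at most $\lambda$. Hence the first sum in (2) equals $p_0=\delta$. The positive terms of the second sum form a final segment, say from $j=s+1$ onward. Their total is $(1-G_{s-1})-\lambda(1-G_s)$, which is at most $\delta$ by the definition of $\Phi$.

Monotonicity of $\Phi$ gives $G'_j\le G_j$ by induction, which proves the claim about means.

Finally, let $\ell$ be the right side of (1). Consider weights proportional to $\lambda^{-|j-\ell|}$ on $\{0,\dots,2\ell\}$. Each endpoint has probability at most $(\lambda-1)/(2(\lambda^\ell-1))\le\delta$, so these weights satisfy (2). Summing over initial and final segments gives $G'_j\le\Phi(G'_{j-1})$. Their mean is $\ell$, so $L\le\ell$. ■

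**Proof of Theorem 1.** Given $P_1$, the tables $T_0$ and $T_1$ are independent samples from it, and $P_1\sim\pi$. Thus
$$(P_1,T_0,T_1,P_2,T_2,\dots)\ \overset{\text{law}}{=}\ (P_0,T',T_0,P_1,T_1,\dots).\tag{3}$$
Let $m_j=\mathrm{law}(T_0,T_j)$. By (3), $\mathrm{law}(T',T_j)=m_{j+1}$. The two laws in the theorem are therefore
$$\sum_jp_jm_j\qquad\text{and}\qquad\sum_jp_{j-1}m_j.$$
They are $(\epsilon,\delta)$-close by (2). Keeping one record of the first component gives Definition 1. ■

**Proof of Theorem 2.** Part (a) is stationarity. For the other parts, we fix $J=j$ and average over $J$ at the end.

For (b), apply the triangle inequality along $\theta(P_0),\hat\theta(T_0),\theta(P_1),\dots,\hat\theta(T_j)$. There are $2j+1$ steps, each with expected length $\mathbb E\,\mathrm d(\theta(P),\hat\theta(T))$.

For (c), view the chain on the disjoint union of populations and tables, with the equal mixture of their marginal laws. Its transition operator $K$ is a self-adjoint contraction on $L^2$. Let $f$ equal $\theta$ on populations and $\hat\theta$ on tables. For an odd number of steps, a path starting at a table is the time reversal of a path starting at a population. Consequently,
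$$\mathbb E\|\hat\theta(T_j)-\theta(P_0)\|^2=2\langle f,(I-K^{2j+1})f\rangle .$$
Now use the spectral theorem and the inequality $1-s^{2j+1}\le(2j+1)(1-s)$ on $[-1,1]$.

For (d), write
$$q(T_j)-q(P_0)=\sum_{i=0}^j\big(q(T_i)-q(P_i)\big)-\sum_{i=1}^j\big(q(T_{i-1})-q(P_i)\big).$$
The first sum is a martingale when the chain is read forward, and the second when it is read backward. Each increment is conditionally a centered average of $n$ independent variables in $[0,1]$. By Hoeffding's lemma, each sum has moment generating function at most $\exp(s^2(j+1)/8n)$. Its expected maximum absolute value over $\mathcal Q$ is thus at most $\sqrt{(j+1)\ln(2|\mathcal Q|)/2n}$. Add the two bounds and apply Jensen's inequality to $J$. ■

LEMMA 2 (SIMULATING THE EVIDENCE). *Under the assumptions of Theorem 3, let $\widetilde W$ be the evidence obtained by running the adversary on records drawn with replacement from $T$. Then the laws of $(P,T,W)$ and $(P,T,\widetilde W)$ are $(\gamma,\delta)$-close.*

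*Proof.* We may assume that there are exactly $\sigma\ge1$ observations. Work under the first law. The second has density
$$\Lambda=\prod_{j=1}^\sigma(1+a_j),\qquad 1+a_j=\frac1n\sum_{i=1}^n\frac{Q_j(w_j\mid X_i)}{Q_j(w_j\mid P)}.$$
Put $h(u)=\min\{u^2,|u|\}$ and $r=(2/\gamma)\ln(4/\delta)\ge1$. The assumption on $n$ reads $n\ge36\sigma kr^2$.

Given $(P,W)$, the $n$ summands defining $1+a_j$ are independent, lie in $[0,k]$, and have mean 1. The Chernoff bound gives $\Pr[h(a_j)>s]\le2e^{-ns/3k}$. Integrating this tail, and using $4\sigma r^2\le n/9k$, gives
$$\mathbb E\,e^{4\sigma r^2h(a_j)}\le2.\tag{4}$$
Let $A=\sum_ja_j$ and $V=\sum_jh(a_j)$. By convexity and (4), $\mathbb Ee^{4r^2V}\le2$.

The $a_j$ are martingale differences for the filtration $\mathcal F_j$ generated by $(P,T,w_1,\dots,w_j)$. Fix a sign, and set $b_j=\mathbb E[e^{\pm2ra_j}\mid\mathcal F_{j-1}]$. The inequalities $e^u\le u+e^{h(u)}$ and $h(2ru)\le4r^2h(u)$ give
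$$b_j\le\mathbb E[e^{4r^2h(a_j)}\mid\mathcal F_{j-1}].$$
By Jensen's inequality and (4), $\mathbb Eb_j^\sigma\le2$. Hence $\mathbb E\prod_jb_j\le2$ by the AM-GM inequality. Since $e^{\pm2rA}/\prod_jb_j$ has mean 1, Cauchy-Schwarz yields $\mathbb Ee^{\pm rA}\le\sqrt2$.

If $V\le\gamma/2$, then every $|a_j|\le1/2$, and so $\ln\Lambda\ge A-V$. Therefore
$$\Pr[\Lambda<e^{-\gamma}]\le\Pr[A<-\gamma/2]+\Pr[V>\gamma/2]\le\sqrt2e^{-r\gamma/2}+2e^{-2r^2\gamma}\le\delta.$$
Also $\Lambda\le e^A$, so
$$\mathbb E[\Lambda\mathbf 1\{\Lambda>e^\gamma\}]\le e^{-(r-1)\gamma}\,\mathbb Ee^{rA}\le\delta.$$
These two bounds give the two directions of closeness. ■

**Proof of Theorem 3.** Let $W'$ be evidence generated from $P_1$ instead of $P_0$. Apply Lemma 2 to the pair $(P_0,T_0)$, discard $P_0$, and draw $P_1$ from the posterior. This shows that the laws of $(T_0,P_1,W)$ and $(T_0,P_1,\widetilde W)$ are $(\gamma,\delta)$-close. Applying the lemma to the pair $(P_1,T_0)$ shows the same for $(T_0,P_1,\widetilde W)$ and $(T_0,P_1,W')$.

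The insider and the release are generated from $(T_0,P_1)$ alone. Hence $\mathrm{In}$ is $(2\gamma,(1+e^\gamma)\delta)$-close to $\mathrm{Hyb}=\mathrm{law}(X_I,W',T_J)$.

By (3), $(X_I,W',T_{j+1})$ has the law of $(X_0,W,T_j)$. So (2) shows that $\mathrm{Hyb}$ and $\mathrm{Out}$ are $(\epsilon,\delta)$-close. Combining the comparisons gives the factor $e^{\epsilon+2\gamma}$. In either direction, the additive term is at most $(e(1+\sqrt e)+1)\delta<9\delta$. ■

## B. DERIVING THE LOWER BOUNDS

### B.1 A Locally Tree-Like Prior

We build a finite problem in which each record reveals part of the path from the true parameter to the published estimate.

**The group.** Fix an integer $D\ge3$ and a finite set of *colors*. A *type* is a set of $n$ colors. Take the free product $G$ of cyclic groups $A_\tau$ of order $D$, one for each type $\tau$. A *letter* is a non-identity element of some $A_\tau$. A word is *reduced* if consecutive letters have different types.

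For a set $S$ of colors, let $\rho_S$ be the endomorphism of $G$ that fixes $A_\tau$ when $S\subseteq\tau$ and sends it to the identity otherwise. Then $\rho_\emptyset$ is the identity map and $\rho_S\rho_{S'}=\rho_{S\cup S'}$.

A free product of finite groups is residually finite [24]. Thus $G$ has a normal subgroup $N_0$ of finite index that contains no nonempty reduced word of length at most $2D$. Put
$$\Gamma=G\Big/\bigcap_S\rho_S^{-1}(N_0).$$
This group is finite, and every $\rho_S$ descends to it. Write $\rho_i=\rho_{\{i\}}$ and $H_i=\rho_i(\Gamma)$. We need two facts.

- **(G1)** $\bigcap_{i\in\tau}H_i=A_\tau$. Indeed, an element of the intersection is fixed by each $\rho_i$, and hence by $\rho_\tau$, whose image is $A_\tau$. The other inclusion is immediate.
- **(G2)** If a reduced word $w$ of length at most $D$ lies in $H_i$, then the types of all its letters contain $i$. Indeed, $w\rho_i(w)^{-1}$ is trivial in $\Gamma$ and has length at most $2D$, so $w=\rho_i(w)$ already in $G$.

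**The graph.** Form a bipartite graph whose vertices are the elements of $\Gamma$ and the cosets $gA_\tau$. Join each coset to its elements. Non-backtracking walks between elements spell reduced words, so there is no cycle of length at most $4D$. Let $\mathrm d$ be graph distance truncated at $D$.

The *region* of a pair $(i,gH_i)$ consists of the elements of $gH_i$ and their adjacent cosets whose types contain $i$. A non-backtracking walk of length at most $2D$ with both ends in a region stays in that region. To see this, trim any endpoint that is a coset and apply (G2).

An *exit walk* to a vertex $y$ is a non-backtracking walk of length at most $D$ that ends at $y$ and meets the region exactly at its first vertex. There is at most one exit walk. Otherwise, joining two of them where they merge would give a non-backtracking walk of length at most $2D$ that leaves the region and returns. The exit walk can therefore be computed from $(i,gH_i)$ and $y$.

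**The problem.** Draw $g$ uniformly from $\Gamma$. A record is $(i,gH_i)$, where $i$ is uniform among at least $D^2(n+1)^2$ colors. The parameter is $g$. The population determines it, because more than $n$ distinct subgroups $H_i$ intersect trivially, by the argument for (G1).

If the table has distinct colors, they form a type $\tau$, and by (G1) the table determines $c=gA_\tau$. The estimator outputs $c$ in this case, and an arbitrary vertex otherwise. The probability of a repeated color among $X_0,\dots,X_n$ is at most $D^{-2}$. The estimator's risk thus lies between $1-D^{-2}$ and $1+1/D$.

Given a table with distinct colors, $g$ is uniform on $c$. This is because $gH_i=cH_i$ for every $i\in\tau$.

Consider a mechanism with output $y$ and inflation at most $F$. Let $m$ be the graph distance from $c$ to $y$. Call an outcome *regular* if:

- $X_0,\dots,X_n$ have distinct colors;
- $m\le D-1$;
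- $g$ is not on the unique shortest path from $c$ to $y$.

That path contains at most one element of $c$, and $m\ge D$ implies $\mathrm d(g,y)\ge D-1$. So the probability of an irregular outcome is at most
$$\eta=\frac1{D^2}+\frac{2F}{D-1}+\frac1D,$$
which tends to zero as $D\to\infty$.

On a regular outcome, the walk $g,c,\dots,y$ is a shortest path of length $m+1$. Each record's region meets it in an initial segment. This has three consequences.

- **(W1)** The outsider's color is not in $\tau$, so her exit walk is the whole walk.
- **(W2)** Every insider's region contains $c$ and its elements, so her exit walk has length at most $\max\{m-1,0\}$.
- **(W3)** If $m\ge2$, the walk begins $g,c,g',c'$, where $c'$ has a type $\tau'\ne\tau$. For an insider whose color is in $\tau\setminus\tau'$, the exit walk begins $g',c'$.

### B.2 Proof of Theorem 4

Suppose that a private mechanism has inflation at most $F$. Let $J'=\lfloor m/2\rfloor$ on regular outcomes and $J'=0$ otherwise. Let $G'$ be the distribution function of $J'$.

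Give a record the score $\lfloor(\ell-1)/2\rfloor$ if its exit walk has length $\ell$, and the score $+\infty$ if it has none. On a regular outcome, the outsider has score $J'$ by (W1). Every insider has score at most $J'-1$ by (W2).

Apply privacy to the event that the score is at most $j-1$, and to its complement. With $\delta'=\delta+(1+\lambda)\eta$, we obtain
$$G'_j\le\lambda G'_{j-1}+\delta',\qquad 1-G'_{j-1}\le\lambda(1-G'_j)+\delta'.$$
Lemma 1 gives $\mathbb EJ'\ge L(\epsilon,\delta')$. On regular outcomes the loss is $m+1\ge1+2J'$. Therefore
$$F(1+1/D)\ge1+2L(\epsilon,\delta')-\eta.$$
By continuity of $L$, this is impossible for large $D$ when $F<1+2L(\epsilon,\delta)$. ■

### B.3 Proof of Theorem 6

We add a secret that the adversary can test but the publisher cannot learn.

Let $M=100n^3$. Colors are now triples $(a,b,t)\in[M]\times[n]\times[D^2(n+1)^2]$. Call $a$ the *row* and $(a,b)$ the *cell* of the color. Draw $\beta$ uniformly from $[n]^M$, independently of $g$. The cells $(a,\beta_a)$ are *real*, and all other cells are *fake*. A record's color is uniform among the colors in real cells.

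Each record also has an independent *hint bit* for every cell. This bit equals 1 with probability $1/2+\kappa$ for a real cell and $1/2$ for a fake cell, where
$$\kappa=\tfrac1{50}\sqrt{(\ln n)/n}.$$
Colors and hints are independent of $g$, so all conclusions of Section B.1 still hold.

Suppose that a private mechanism has inflation at most $F$. Take $n$ larger than an absolute constant, and then take $D$ so large that $\eta\le n^{-7}$.

*Step 1: The publisher cannot find a new real cell.* Let $s_{a,b}$ count the ones among the table's hints for the cell $(a,b)$. If row $a$ does not occur in the table, then
$$\Pr[\beta_a=b\mid T]\ \propto\ \Big(\frac{1+2\kappa}{1-2\kappa}\Big)^{s_{a,b}}.$$
By Hoeffding's inequality and a union bound, all counts are within $\sqrt{3n\ln n}$ of their means, except with probability $200/n^2$. In that case, any two counts differ by at most $4\sqrt{n\ln n}$.

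Since $\ln\frac{1+2\kappa}{1-2\kappa}\le5\kappa$, the posterior probabilities within such a row then differ by a factor of at most $n^{0.4}$. Each is therefore at most $n^{-1/2}$. It follows that a cell computed from $(T,y)$ is both real and outside the table's rows with probability at most $n^{-1/2}+200/n^2$.

*Step 2: Some insider sees a fake cell.* Define a record's *lead type* as the type of the first coset on its exit walk after the starting vertex. *Flag* the record if any of the following holds:

- its lead type is undefined;
- its lead type contains two colors from one row;
- its lead type contains a color from the record's own row.

On a regular outcome, the outsider's lead type is $\tau$. She is then flagged only if two of $X_0,\dots,X_n$ share a row. So her probability of being flagged is at most $1/(100n)+\eta$. By privacy, a random insider is flagged with probability at most $1/(30n)$. Thus some insider is flagged with probability at most $1/30$.

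Consider a regular outcome with no flagged insider. By (W2), $m\ge2$. The types $\tau$ and $\tau'$ are distinct and have the same size. So there is an insider $u$ whose color lies in $\tau\setminus\tau'$, and there is a color $i'\in\tau'\setminus\tau$. Choose the first such $i'$ in a fixed order, so that it is a function of $(T,y)$.

We claim that the row of $i'$ does not occur in the table. Suppose that it were the row of an insider $v$. If the color of $v$ is in $\tau'$, then $\tau'$ has two colors from this row, and $u$ is flagged by (W3). If it is not in $\tau'$, then $v$ is flagged by (W3). Both cases are excluded.

By Step 1, with probability at least $1/2$, some insider's lead type therefore contains a color from a fake cell. For a uniformly random insider, this probability is at least $1/(2n)$.

*Step 3: The adversary detects it.* The adversary chooses one of the $100n^4$ cells uniformly and reads its hint bit in $\sigma$ external records. Both bit values have probability at least $1/3$, so this channel has resolution 3.

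She declares the cell fake if the fraction of ones is below $1/2+\kappa/2$. Her error probability is at most $e^{-\sigma\kappa^2/2}\le n^{-3}$. Let $E$ be the event that she declares the cell fake and that the target's lead type contains a color from it.

By Step 2,
$$\mathrm{In}(E)\ge\frac1{2n}\cdot\frac1{100n^4}\cdot(1-n^{-3})\ge\frac{n^{-5}}{400}.$$
On a regular outcome, the outsider's lead type meets at most $n$ cells, all of them real. Hence
$$\mathrm{Out}(E)\le\frac{n}{100n^4}\,n^{-3}+\eta\le n^{-6}.$$
Privacy for each fixed cell, averaged over the cells, gives $\mathrm{In}(E)\le(e+1)n^{-6}$. This is a contradiction for large $n$. ■

### B.4 Proof of Theorem 5

Fix $n$ and $\delta$. Consider any sequence of private mechanisms, with $d\to\infty$, for which $F_d=(n/d)\,\mathbb E\|Y-\mu\|^2$ is bounded. Let $\bar X$ be the sample mean, and put $V=n\|Y-\bar X\|^2/2d$.

Given $(T,Y)$, the vector $\mu$ is Gaussian with mean $(1-\frac1{nd+1})\bar X$ and covariance $\frac d{nd+1}I_d$. This mean differs from $\bar X$ by $O(1)$ in mean square. Therefore
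$$F_d=1+2\,\mathbb EV+o(1).$$

Define the score
$$s(x)=\frac n2\Big(\frac{\|x-Y\|^2}d-1\Big)-\frac12.$$
Since $\mathbb EV$ is bounded, the law of large numbers gives
$$s(X_0)=V+o_P(1),\qquad s(X_i)=V-1-u_i+o_P(1),$$
where $u_i=\frac nd\langle X_i-\bar X,\,Y-\bar X\rangle$.

We have $\sum_iu_i=0$. The Gram matrix of the vectors $(X_i-\bar X)/\sqrt d$ converges in probability to a projection. Hence
$$\frac1n\sum_iu_i^2\le2V(1+o_P(1)).$$

Take a constant $C_0\ge2e^{\epsilon'}$, and use the bounded Lipschitz test $\psi(s)=\min\{e^{-\epsilon's},C_0\}$. Put $B=C_0e^{\epsilon'(V-1)}\ge2$. For every real $t$, we have $\min\{e^t,B\}\ge1+t-t^2/2B$. Using also $te^{-t}\le1/e$, we find that with probability tending to one,
$$\frac1n\sum_i\psi(V-1-u_i)=e^{-\epsilon'(V-1)}\,\frac1n\sum_i\min\{e^{\epsilon'u_i},B\}\ \ge\ e^{\epsilon'}\Big(1-\frac{\epsilon'e^{\epsilon'}}{C_0}\Big)e^{-\epsilon'V}.$$

Choose $C_0$, depending only on $\epsilon$ and $\epsilon'$, so that
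$$c_0=e^{\epsilon'}\Big(1-\frac{\epsilon'e^{\epsilon'}}{C_0}\Big)-e^\epsilon>0.$$
Privacy gives $\mathbb E\psi(s(X_I))\le e^\epsilon\,\mathbb E\psi(s(X_0))+C_0\delta$, and $\mathbb E\psi(s(X_0))=\mathbb Ee^{-\epsilon'V}+o(1)$. Hence $c_0\,\mathbb Ee^{-\epsilon'V}\le C_0\delta+o(1)$. Jensen's inequality now yields
$$\liminf_{d\to\infty}F_d\ge1+\frac2{\epsilon'}\ln\frac{c_0}{C_0\delta}.$$
The theorem follows with $C=(2/\epsilon')\ln(C_0/c_0)$. ■
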